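\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\cK{\mathcal K}
\def\cE{\mathsf E}
\def\eps{\varepsilon}

\begin{document}

\title{Stable Phase Retrieval at the Optimal Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each $p>2$ we construct sets of integers, with about $N^{2/p}$ elements
below $N$, along which the dilates of the sine, or of a complex trigonometric
polynomial, span a subspace with stable phase retrieval in $L^r$ for every
$r\le p$. No greater density is possible. The construction rests on a criterion
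that dispenses with the fourth moments in a theorem of Christ, Pineau, and Taylor.
Their theorem is also extended to a necessary and sufficient condition.
\end{abstract}

\maketitle

Let $\mu$ be a probability measure and let $V$ be a subspace of real or complex
$L^2(\mu)$. The modulus of $f\in V$ can determine $f$ only up to a unimodular
scalar $z$. One asks for which $V$ it does so stably, in the sense that
\begin{equation}\label{SPR}
\min_{|z|=1}\norm{f-zg}_p\le C\,\norm{\,|f|-|g|\,}_p\qquad\forall\,f,g\in V.
\end{equation}
Infinite-dimensional real examples with $p=2$ were first found by Calderbank,
Daubechies, Freeman, and Freeman \cite{CDFF}. Christ, Pineau, and Taylor \cite{CPT}
then gave a criterion for both scalar fields. If $V$ is spanned by orthonormal
functions that obey fourth-order orthogonality and size conditions, then
\eqref{SPR} holds for $p=4$. If in addition
\begin{equation}\label{moment}
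\norm f_q\le C\norm f_2\qquad\forall\,f\in V
\end{equation}
for some $q>4$, then \eqref{SPR} holds for $p=2$. The last step uses work of
Freeman, Oikhberg, Pineau, and Taylor \cite{FOPT}.

For independent centered real random variables, the problem in $L^2$ has since been
settled by Abdalla, de Dios Pont, Ramos, and Taylor \cite{ADRT}. Less is known about
trigonometric series. The examples in \cite{CPT} are lacunary in one variable.
In two variables they have about $N^{1/3}$ frequencies below $N$, for infinitely
many $N$, when $p=2$, and about $N^{1/2}$ when $p=4$. For sine series, stability
in $L^2$ also follows from Nazarov's form of Zygmund's inequality \cite{Nazarov},
provided that the nonzero differences of frequencies have bounded multiplicity.
Both methods entail \eqref{moment} with $q=4$, which in one variable allows only
$O(N^{1/2})$ frequencies. We know of no earlier example beyond this barrier.

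This note improves the criterion of \cite{CPT} in two ways.
Proposition~\ref{prop:planes} weakens its orthogonality hypothesis and makes it
necessary and sufficient. The main result, Theorem~\ref{thm:main}, treats the
dilation systems of \cite{CPT} with no fourth-order hypothesis, and requires
\eqref{moment} only for some $q>2$. It yields $N^{1-\eps}$ frequencies in $L^2$
and $N^{2/p}$ frequencies in $L^p$, $p>2$, in one variable and for all large $N$.
Both results are best possible.

\begin{definition}
Let $0<p<\infty$. A subspace $V\subset L^p(\mu)$ satisfies $L^p$-SPR if
\eqref{SPR} holds for some $C<\infty$. In the real case, $z$ ranges over $\{\pm1\}$.
\end{definition}

Spans below consist of finite sums. When \eqref{moment} holds, inequality
\eqref{SPR} with $p\le q$ passes to the closure in $L^2$.

Consider first an orthonormal sequence $\{r_j\}\subset L^4(\mu)$ such that
\begin{equation}\label{M}
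\int r_i\overline{r_j}r_k\overline{r_l}\,d\mu=0
\quad\text{whenever one index differs from the other three.}
\end{equation}

\begin{proposition}\label{prop:planes}
Assume \eqref{M}. The span $V$ of $\{r_j\}$ satisfies $L^4$-SPR if and only if
the planes $\operatorname{span}\{r_j,r_k\}$ satisfy it with a common constant.
If this is so and \eqref{moment} holds for some $q>4$, then $V$ satisfies
$L^r$-SPR for all $0<r\le q$.
\end{proposition}

The hypotheses of \cite{CPT} imply both \eqref{M} and the condition on planes, so
this contains the real and the complex criteria of that paper. No orthogonality is
needed among the functions $|r_j|^2-1$, or between $r_j\overline{r_k}$ and
$r_k\overline{r_j}$.

\medskip
We turn to the main result. Let $\T=\mathbb R/\Z$ and $e_n(x)=e^{2\pi inx}$.
For $\Lambda\subset\N$ put $\alpha(N)=|\Lambda\cap[1,N]|$, and let $V_\Lambda$ be
either of the following spaces.
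\begin{itemize}
\item[(a)] The real span of $\{\sin(2\pi nx):n\in\Lambda\}$.
\item[(b)] The complex span of $\{P(nx):n\in\Lambda\}$, where
$P=\sum_{k=1}^D\widehat P(k)e_k$ has nonconstant modulus. In this case we always
assume that $\Lambda\subset1+2D\Z$.
\end{itemize}
For $p>2$, a set of integers is a $\Lambda(p)$ set \cite{Rudin} if
$\norm f_p\le C\norm f_2$ for all trigonometric polynomials with spectrum in it.

Orthogonality will be replaced by two hypotheses on a set $\Sigma\subset\Z$.
The first excludes large grids. The second says that if $v$ has $t$ terms, then the
part of $e^v$ with frequencies in $\Sigma$ has essentially $O(t)$ terms.
\begin{itemize}
\item[(H1)] There is $K$ such that for all $c_1,\dots,c_K\in\Q\setminus\{0\}$ there
is $L<\infty$ with the following property. If $d_i\in\Q$ and the pairs $(c_i,d_i)$
are distinct, then at most $L$ rationals $x$ satisfy $c_ix+d_i\in\Sigma$ for all $i$.
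\item[(H2)] There is $\gamma\in(0,1)$ such that for each $B\in\N$ there is $C_B$
with the following property for all large integers $N$. Let $v$ be a trigonometric
polynomial with at most $t$ terms, $t\ge1$, with $\deg v\le N^B$, $\norm v_2\le N$,
and $\norm{e^v}_\infty\le N^\gamma$. Let $I$ consist of at most $N^\gamma$
consecutive integers. Then there is a set $Z$ with $|Z|\le C_Bt$ and
\begin{equation}\label{H2}
\sum_{\substack{n\in\Sigma\setminus Z\\ N\le|n|\le N^B}}\ \sum_{d\in I}
\big|\widehat{e^v}(n-d)\big|^2\le N^{-\gamma}.
\end{equation}
\end{itemize}

\begin{definition}
A set $\Lambda\subset\N$ is pseudorandom if, for every $m\in\N$, the set
$\Sigma_m=\{kn:n\in\Lambda,\ 1\le|k|\le m\}$ satisfies {\rm(H1)} and {\rm(H2)}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Lambda$ be pseudorandom and let $2<p<\infty$. In both cases {\rm(a)} and
{\rm(b)}, the following are equivalent.
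\begin{itemize}
\item[(i)] $\Lambda$ is a $\Lambda(p)$ set.
\item[(ii)] $V_\Lambda$ satisfies $L^p$-SPR.
\item[(iii)] $V_\Lambda$ satisfies $L^r$-SPR for every $0<r\le p$.
\end{itemize}
\end{theorem}

For general subspaces, (ii) does not imply (iii) \cite[Theorem 5.3]{FOPT}.
Pseudorandomness passes to subsets, and is generic at every power density.

\begin{proposition}\label{prop:random}
Let $\beta>0$. If the events $\{n\in\Lambda\}$ are independent and have probabilities
$O(n^{-\beta})$, then $\Lambda$ is almost surely pseudorandom.
\end{proposition}

Together these give an analogue, for stable phase retrieval, of Bourgain's solution
of the $\Lambda(p)$ problem \cite{Bourgain}.

\begin{corollary}\label{cor:density}
Let $2<p<\infty$. In both cases {\rm(a)} and {\rm(b)} there is a set $\Lambda$,
with $\alpha(N)\asymp N^{2/p}$ for all large $N$, such that $V_\Lambda$ satisfies
$L^r$-SPR if and only if $r\le p$.

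Conversely, for arbitrary $\Lambda$, if $V_\Lambda$ satisfies $L^p$-SPR then
$\alpha(N)=O(N^{2/p})$. If it satisfies $L^2$-SPR then $\alpha(N)=O(N^{1-\eps})$
for some $\eps>0$.
\end{corollary}

\begin{example}\label{ex:random}
Let $0<\beta<1$. Put each $n\in\N$ into $\Lambda$ independently with probability
$n^{-\beta}$, using only $n\in1+2D\Z$ in case {\rm(b)}. Almost surely, $V_\Lambda$
satisfies $L^r$-SPR for all $r<2/(1-\beta)$, and in particular for $r=2$.
\end{example}

We first record two reductions. Then we deduce Corollary~\ref{cor:density} and
Example~\ref{ex:random}, and prove Proposition~\ref{prop:planes},
Theorem~\ref{thm:main}, and Proposition~\ref{prop:random} in that order.
The reductions come from \cite{FOPT}; for the second, see also \cite{AAFG}.

\begin{lemma}\label{lem:reduce}
{\rm(1)} Let $2\le p<\infty$ and $0\ne f\in L^p$. If $\norm{h_\nu}_p=1$ and
$h_\nu\to0$ in measure, then the pairs $f\pm h_\nu$ do not satisfy \eqref{SPR} with
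a common constant.

{\rm(2)} If $V$ satisfies \eqref{moment} and fails $L^r$-SPR for some $r\le q$, then
there are $f_\nu,g_\nu\in V$ with
\begin{equation}\label{bad}
f_\nu\perp g_\nu,\qquad\norm{f_\nu}_2^2+\norm{g_\nu}_2^2=1,\qquad
\norm{\,|f_\nu|-|g_\nu|\,}_r\to0.
\end{equation}
\end{lemma}

\begin{proof}
(1) The two moduli differ by at most $2\min(|f|,|h_\nu|)$, which tends to $0$ in
$L^p$. If $(1-z_\nu)f+(1+z_\nu)h_\nu\to0$ in $L^p$, then convergence in measure
forces $z_\nu\to1$. The norms then tend to $2$, which is absurd.

(2) Consider $f\ne g$, rotated so that $\langle f,g\rangle\ge0$. Put $s=(f+g)/2$,
$h=(f-g)/2$, and $t=\norm h_2/\norm s_2\le1$. Since $\langle s,h\rangle$ is real,
$ts+h$ and $ts-h$ are orthogonal. Their difference is $f-g$. Moreover
\[
\big||ts+h|-|ts-h|\big|=\frac{4|\operatorname{Re}s\overline h|}{|s+h/t|+|s-h/t|}
\le\big||f|-|g|\big|,
\]
because $|s+\lambda h|+|s-\lambda h|$ is even and convex in $\lambda$. Apply this to
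pairs for which \eqref{SPR} fails with larger and larger constants, use
$\norm{f-g}_r\le C\norm{f-g}_2$, and normalize.
\end{proof}

The space $V_\Lambda$ satisfies \eqref{moment} with $q=p$ exactly when $\Lambda$ is a
$\Lambda(p)$ set. One direction is the triangle inequality. For the other, use the Riesz
projection in case (a), and the projection onto a residue class of frequencies modulo
$2D$ in case (b). Hence Lemma~\ref{lem:reduce}(1) shows that (ii) implies (i) for
every $\Lambda$.

\begin{proof}[Proof of Corollary~\ref{cor:density} and Example~\ref{ex:random}]
We use Bourgain's theorem \cite{Bourgain} in the following form; see \cite{BIK} for a
recent treatment. If each of $m$ integers is retained independently with probability
$m^{2/p-1}$, then with probability at least $3/4$ the resulting set has $\Lambda(p)$
constant at most $C_p$.

Let $J_k$ be the set of integers in $[2^k,2^{k+1})$, restricted to $1+2D\Z$ in case (b).
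Call a subset of $J_k$ good if it has $\Lambda(p)$ constant at most $C_p$ and at least
$\frac12|J_k|^{2/p}$ elements. For large $k$, Bourgain's random subset is good with
probability at least $1/2$. Draw $k$ independent copies of it, for each $k$. Almost
surely one copy is good for every large $k$, and by Proposition~\ref{prop:random} the
union of all the copies is pseudorandom. Let $\Lambda$ consist of one good copy for each
large $k$. It is pseudorandom, it satisfies $\alpha(N)\ge cN^{2/p}$ for large $N$, and it
is a $\Lambda(p)$ set by the Littlewood--Paley inequality. Theorem~\ref{thm:main} gives
$L^r$-SPR for $r\le p$.

For any $\Lambda$, $L^p$-SPR implies (i), and hence Rudin's bound
\[
c\,\alpha(N)N^{-1/p}\le\Big\|\sum_{n\in\Lambda,\,n\le N}e_n\Big\|_p\le C\alpha(N)^{1/2}.
\]
This is the first converse. It also excludes $r>p$ for the set just constructed.

If $L^2$-SPR holds, Lemma~\ref{lem:reduce}(1) gives $\norm f_2\le C\norm f_1$ on
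$V_\Lambda$, and hence for all polynomials with spectrum in $\Lambda$. By
\cite{FP,Hare} there is then an integer $d$ such that $\Lambda$ contains no $d$-cube,
that is, no sum of $d$ two-point sets having $2^d$ elements. A set $A\subset[1,N]$
without $d$-cubes has $O(N^{1-2^{1-d}})$ elements, by the usual induction. Indeed, if
$|A|\ge2$, then for some $h\ne0$ the set $A\cap(A-h)$ has a subset $A'$ with
$|A'|\ge c|A|^2/N$ and $A'\cap(A'+h)=\emptyset$, and $A'$ contains no $(d-1)$-cube.

For the example, fix $2<p<2/(1-\beta)$. Let $\pi_k$ be the probability that the
$\Lambda(p)$ constant of $\Lambda\cap J_k$ exceeds $C_p$. For large $k$ we have
$(k^2|J_k|)^{2/p-1}\ge2^{-k\beta}$. Bourgain's theorem, applied to $k^2$ disjoint
translates of $J_k$, therefore gives $(1-\pi_k)^{k^2}\ge3/4$. Thus
$\sum\pi_k<\infty$, and $\Lambda$ is almost surely a $\Lambda(p)$ set. Now apply
Proposition~\ref{prop:random} and Theorem~\ref{thm:main}.
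\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:planes}]
Necessity is clear. Assume the condition on planes. Lemma~\ref{lem:reduce}(1), applied to
$r_1\pm r_j/\norm{r_j}_4$, shows that $\sup_j\norm{r_j}_4<\infty$. For a finitely supported
Hermitian matrix $X$ over the scalar field, put $Q(X)=\sum X_{jk}r_j\overline{r_k}$,
and let $|X|$ be its Hilbert--Schmidt norm.

If $X$ involves only two indices, then $\norm{Q(X)}_2\ge c|X|$. For semidefinite $X$ this
follows by integrating $Q(X)$. Otherwise $Q(X)=|f|^2-|g|^2$ with $f\perp g$ in one plane, and
\[
\norm{Q(X)}_2\ge\norm{\,|f|-|g|\,}_4^2\ge c(\norm f_2^2+\norm g_2^2)\ge c|X|.
\]
By \eqref{M}, the function $\sum X_{jj}|r_j|^2$ and the functions
$\operatorname{Re}(X_{jk}r_j\overline{r_k})$, $j<k$, are mutually orthogonal. So for every
$X$, with off-diagonal part $X'$,
\begin{equation}\label{Q}
c|X'|\le\norm{Q(X)}_2\le C|X'|+C\sum_j|X_{jj}|.
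\end{equation}
The upper bound gives \eqref{moment} with $q=4$.

Suppose that \eqref{bad} holds with $r=4$. Let $a,b$ be the coefficient vectors of
$f_\nu,g_\nu$, and let $X=aa^*-bb^*$. Then $\norm{Q(X)}_2\to0$, so $|X'|\to0$. The spectrum
of $X$ on $\ell^2$ has diameter $1$, so that of its diagonal part has diameter $1+o(1)$.
Since $\sum|X_{jj}|\le1$, two diagonal entries have total modulus $1-o(1)$ and the others
have total modulus $o(1)$. By \eqref{Q}, the matrix formed by these two entries violates
the two-index bound. Thus $V$ satisfies $L^4$-SPR. Finally, under \eqref{moment} with $q>4$,
H\"older's inequality shows that \eqref{bad} for any $r\le q$ implies \eqref{bad} for $r=4$.
\end{proof}

The proof of Theorem~\ref{thm:main} passes to a limit in \eqref{bad}. Ultraproducts were
used for phase retrieval in \cite{FOPT}. For independent summands, \cite{ADRT} splits the
limit into a concentrated part and a diffuse part, and applies a limit theorem to the
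latter. We follow that plan. The main task is to prove a limit theorem without independence,
valid for all choices of coefficients at once.

Assume that $\Lambda$ is a pseudorandom $\Lambda(p)$ set. Each $\Sigma_m$ is then a
$\Lambda(p)$ set. Fix a nonprincipal ultrafilter on $\N$. Limits in $\nu$, and the phrase
``for large $\nu$'', refer to it. Let $\T^*$ and $\Z^*$ be the ultrapowers, and let $\mu$ now
be Loeb measure on $\T^*$ \cite{Loeb}. Every measurable set agrees almost everywhere with an
ultraproduct of Borel sets $A_\nu\subset\T$, and has measure $\lim|A_\nu|$. A sequence
$h_\nu$ bounded in some $L^s$, $s>1$, defines a function $h(x)=\lim h_\nu(x_\nu)$ with
$\int h\,d\mu=\lim\int h_\nu$.

The characters $e_d=\lim e_{d_\nu}$, $d\in\Z^*$, are orthonormal and form a group. They are
therefore a basis of $L^2(\cK)$, where $\cK$ is the $\sigma$-algebra they generate. Let $\cE$
be conditional expectation onto $\cK$, and write $\widehat h(d)=\langle h,e_d\rangle$. For
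$h=\lim h_\nu$, we have $\cE h=0$ if and only if $\norm{\widehat{h_\nu}}_\infty\to0$.
The dilations $U_kh(x)=h(kx)$, $k\in\N$, preserve integrals and commute with $\cE$.

Let $W_m$ consist of the limits of $L^2$-bounded sequences of trigonometric polynomials
with spectrum in $\Sigma_m$. By the $\Lambda(p)$ inequality, inner products pass to the limit.
Thus $W_m$ is isometric to a Hilbert space ultrapower, and is closed in $L^2(\mu)$. Each
character either belongs to $W_m$ or is orthogonal to it, so $\cE W_m\subset W_m$.

\begin{lemma}\label{lem:gauss}
If $F\in W_m$ is real and $\cE F=0$, then $\cE e^{iF}=\exp(-\frac12\cE(F^2))$.
\end{lemma}

\begin{lemma}\label{lem:zero}
A nonzero element of $W_m$ is nonzero almost everywhere.
\end{lemma}

\begin{lemma}\label{lem:mix}
Let $1\le a<b$ be integers. If $w,w'\in L^2(\mu)$ are measurable with respect to the
$\sigma$-algebra generated by $\cK$ and $W_1$, then
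\[
\int U_{a^j}w\cdot U_{b^j}w'\,d\mu\to\int w\,d\mu\int w'\,d\mu\qquad\text{as }j\to\infty.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given the three lemmas]
It remains to show that (i) implies (iii). If (iii) fails, the limit of \eqref{bad} is an
orthogonal pair $f,g$ with $|f|=|g|$ almost everywhere and $\norm f_2=\norm g_2\ne0$.
In case (a), $(f-g)(f+g)=0$, contrary to Lemma~\ref{lem:zero}.

In case (b), the sets $k\Lambda$, $1\le k\le D$, lie in distinct residue classes modulo $2D$.
Hence $f=\sum\widehat P(k)U_kF$ and $g=\sum\widehat P(k)U_kG$, where $F,G$ are nonzero
orthogonal limits of polynomials with spectrum in $\Lambda$. With $\zeta=e^{\pi i/D}$,
\[
\big|f(x+\tfrac j{2D})\big|^2=\sum_{k,l}\zeta^{j(k-l)}\widehat P(k)\overline{\widehat P(l)}\,
U_kF(x)\overline{U_lF(x)},
\]
and likewise for $g$. Let $a<b$ be the least and greatest frequencies of $P$. Averaging in $j$
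against $\zeta^{-j(b-a)}$ gives $U_bF\,\overline{U_aF}=U_bG\,\overline{U_aG}$.
By Lemma~\ref{lem:zero}, the quotient $h=G/F$ is defined almost everywhere, and
$U_bh\,\overline{U_ah}=1$. Applying $U_b$ and $U_a$ to this identity, we find
\[
U_{b^2}h=1/\overline{U_{ab}h}=U_{a^2}h.
\]
If $w$ is a bounded real Borel function of $h$, then $U_{a^{2j}}w=U_{b^{2j}}w$ for all $j$.
Lemma~\ref{lem:mix} gives $\int w^2=(\int w)^2$. So $h$ is constant, which contradicts $F\perp G$.
\end{proof}

In proving the lemmas we use two consequences of (H1), taken with all $c_i=1$, for
$\Sigma=\Sigma_m$. First, for every finite $\Delta\subset\Z$,
\begin{equation}\label{degree}
\big|\{n\in\Z:|(n+\Delta)\cap\Sigma|\ge K\}\big|\le L|\Delta|^K.
\end{equation}
Second, $\Sigma$ contains no sum of a $K$-point set and an $(L+1)$-point set. The
K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST} therefore gives, for each $\eps>0$,
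\begin{equation}\label{KST}
\big|\{(n,n')\in A\times A':n+n'\in\Sigma\}\big|\le\eps yy'
\end{equation}
whenever $|A|\le y$, $|A'|\le y'$, and $\min(y,y')$ is large in terms of $\eps$.

\begin{proof}[Proof of Lemma~\ref{lem:zero}, given Lemma~\ref{lem:gauss}]
The use of clusters of frequencies and of small translations follows the uniqueness theorems
for lacunary series in \cite{Mikheev,Nazarov}. Nazarov's Tur\'an lemma \cite{Nazarov} states
that $\sum|\widehat Q(n)|\le(C/|A|)^{k-1}\sup_A|Q|$ for every $k$-term trigonometric polynomial
$Q$ and every $A\subset\T$ of positive measure. Applied to the half of $A$ where $|Q|$ is
smallest, it gives
\begin{equation}\label{turan}
\int_A|Q|^2\ge c(k,\eta)\norm Q_2^2\qquad\text{if }|A|\ge\eta.
\end{equation}
In particular, a nonzero finite combination of characters of $\T^*$ is nonzero almost everywhere.

We claim that for each $A\in\cK$ with $\mu(A)>0$ there are $c>0$ and a finite set
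$Z\subset\Z^*$ such that
\begin{equation}\label{coercive}
\int_A|F|^2\,d\mu\ge c\norm F_2^2\qquad\text{for all }F\in W_m\text{ with }\widehat F|_Z=0.
\end{equation}
Represent $A$ by sets $A_\nu$, and let $3c=c(K,\mu(A)/2)$. Approximate $\mathbf1_A$ in
$L^{p/(p-2)}$ by a real finite combination of characters $h=\lim h_\nu$. By the $\Lambda(p)$
inequality we can arrange that, for large $\nu$,
\[
\Big|\int(h_\nu-\mathbf1_{A_\nu})|Q|^2\Big|\le c\norm Q_2^2
\]
for all $Q$ with spectrum in $\Sigma$. Join two points of $\Sigma$ if their difference lies in
the spectrum of $h_\nu$. Let $Z_\nu$ be the union of the connected components with at least $K$
points. Its size is bounded, by \eqref{degree} applied to the set of sums of at most $K$
frequencies of $h_\nu$. If the spectrum of $Q$ lies in $\Sigma\setminus Z_\nu$, split
$Q=\sum Q_i$ according to components. By \eqref{turan},
\[
\int h_\nu|Q|^2=\sum_i\int h_\nu|Q_i|^2\ge2c\norm Q_2^2.
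\]
This proves \eqref{coercive}, with $Z$ the ultraproduct of the $Z_\nu$.

Now let $0\ne F\in W_m$. Since $\Sigma$ is symmetric, we may assume that $F$ is real. Suppose
first that $F'=F-\cE F\ne0$. By \eqref{coercive}, $\tau=\cE(F'^2)$ is positive almost everywhere.
Lemma~\ref{lem:gauss} gives $|\int e^{i\lambda F}|\le\int e^{-\lambda^2\tau/2}\to0$ as
$\lambda\to\infty$. So the distribution of $F$ has no atoms.

Suppose next that $F=\cE F$. We may assume that $F$ has infinitely many frequencies. They
generate a countable group, with compact dual $\mathbb G$. The characters define a map
$\T^*\to\mathbb G$ that carries $\mu$ to Haar measure, and we regard $F$ as a function on
$\mathbb G$. All its translates belong to $W_m$. Characters are linearly independent on every
set of positive measure, so the translates of $F$ by any neighborhood of $0$ span an
infinite-dimensional space. If $F$ vanishes on a set $A$ of positive measure, we can therefore
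choose linearly independent translates $F(\cdot+y_j)$, $j\ge1$, with
$|A\setminus(A-y_j)|\le2^{-j-1}|A|$. They all vanish on one set of positive measure.
This contradicts \eqref{coercive}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}, given Lemma~\ref{lem:gauss}]
The conclusion holds on $L^2(\cK)$, since $a^jd+b^jd'=0$ for at most one $j$ unless $d=d'=0$.
The functions $e_de^{iX}$, with $X\in W_1$ real and $\cE X=0$, span a self-adjoint algebra that
generates the $\sigma$-algebra in question. By density, it suffices to treat $w=e_de^{iX}$ and
$w'=e_{d'}e^{iY}$. Put $X_j=U_{a^j}X$ and $Y_j=U_{b^j}Y$. Lemma~\ref{lem:gauss}, applied in
$W_{b^j}$, gives
\[
\big|\cE e^{i(X_j+Y_j)}-\cE e^{iX_j}\,\cE e^{iY_j}\big|\le|\cE(X_jY_j)|.
\]
If the right side tends to $0$ uniformly, we may replace $w,w'$ by $\cE w,\cE w'$, and we are done.

The Fourier coefficient of $X_jY_j$ at $d\in\Z^*$ is
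\[
c_j(d)=\lim_\nu\sum_{a^jn+b^jn'=d_\nu}\widehat{X_\nu}(n)\widehat{Y_\nu}(n').
\]
Take finitely many pairs $(j,d)$. For large $\nu$ they define distinct lines in the $(n,n')$
plane, with slopes independent of $\nu$. Consider all terms in the corresponding sums with
$n,n'\in\Sigma_1$. By (H1), after boundedly many terms are removed, each $n$ and each $n'$ occurs
at most $K$ times. The removed terms tend to $0$ because $\cE X=\cE Y=0$. By Cauchy--Schwarz,
$\sum_j\sum_d|c_j(d)|\le K\norm X_2\norm Y_2$. Hence $\norm{\cE(X_jY_j)}_\infty\to0$.
\end{proof}

We come to the limit theorem. Hypothesis (H2) does not directly control the correlation of $g$
with $e^{ig}$, since the exceptional set $Z$ may contain the whole spectrum of $g$. We will
replace $e^{ig}$ by a function of a small random sample of the terms of $g$, for which $Z$ is much
smaller. The sampling is in the spirit of Maurey's empirical method, and the products that
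appear go back to Salem and Zygmund \cite{SZ}.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $\Pi_S$ for the Fourier projection onto $S$, and $\norm h_A=\sum|\widehat h(n)|$. Let
$F=\lim f_\nu$, with $f_\nu$ real, $\norm{f_\nu}_2\le M$, and
$\norm{\widehat{f_\nu}}_\infty=o(1)$. We omit the index $\nu$, which is always taken large.

\smallskip\noindent\emph{Step 1: Reductions.}
Both sides of the desired identity depend continuously on $F\in L^2$, so we may delete from $f$
a part of small norm. Let $b=\lceil4/\gamma\rceil$. Among the shells
$2^{b^j}\le|n|<2^{b^{j+1}}$, delete those for which $j$ lies in the residue class, modulo a large
integer $j_0$, that carries the least $L^2$ mass. With $B=b^{j_0-1}$, we are left with
$f=\sum_kf_k$, where
\[
f_k\text{ has spectrum in }\{N_k\le|n|\le N_k^B\},\qquad N_{k-1}^B\le N_k^{\gamma/4}.
\]
Since $\norm{\widehat f}_\infty=o(1)$, we may also delete the lowest frequencies and assume that
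$N_1\to\infty$.

Write $f_k=\sum_{j\ge1}\phi_{k,j}$, where $\phi_{k,j}=2\operatorname{Re}(a_{k,j}e_{n_{k,j}})$,
the $n_{k,j}$ are distinct and positive, and $|a_{k,j}|$ is nonincreasing in $j$. The numbers
$\lim_\nu\sum_k|a_{k,j}|^2$ are summable in $j$. So for a large fixed $m_0$, and for
$m_*\to\infty$ slowly, the terms with $m_0<j\le m_*$ have small total norm. Delete these too,
without renumbering.

From now on $B$ and $m_0$ are fixed. We will find, for each integer $R\ge2$, a real trigonometric
polynomial $\tau$ such that
\begin{equation}\label{goal}
\norm\tau_A\le C,\qquad
\Big|\int e_{d_0}\big(e^{i\lambda f+\lambda^2\tau/2}-1\big)\Big|\le CR^{-1/2}+o(1)
\end{equation}
for all $d_0\in\Z$ and $0\le\lambda\le1$. Here and below, $C$ is independent of $R$ and $\nu$.
The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $R$, but are uniform in $d_0$, in $\lambda$,
and in the blocks defined below.

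This suffices. Let $R\to\infty$ slowly with $\nu$. The limit of $\tau$ is $\cK$-measurable,
because $\tau$ is within $Cl^{-1/2}$ in $L^2$ of the sum of its $l$ largest terms. Thus
$\cE e^{i\lambda F}=e^{-\lambda^2\tau/2}$ in the limit. Letting $\lambda\to0$ identifies $\tau$
with $\cE(F^2)$.

\smallskip\noindent\emph{Step 2: Definition of $\tau$.}
Divide the indices $j$ into intervals $(R^l,R^{l+1}]$. Delete those for which $l$ lies in the
residue class modulo $R$ of least mass. This changes $f$ by at most $MR^{-1/2}$ in $L^2$, which
is acceptable in \eqref{goal}. The surviving indices form the interval $[1,m_0]$ and intervals
$(\ell_s,m_s]$, $s\ge1$, with
\[
\ell_1\to\infty,\qquad\ell_s\ge Rm_{s-1},\qquad m_s\le R^R\ell_s.
\]
They split each $f_k$ into blocks $g_{k,0},g_{k,1},\dots$, of which at most $C\log N_k$ are nonzero.

For a block $g=g_{k,0}$ put $\sigma=\norm g_2$ and $\tau_g=g^2$. Then
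$\norm{\tau_g}_A\le2m_0\sigma^2$.

For a block $g=g_{k,s}$ with $s\ge1$, let $S$ be its spectrum, and put
\[
\ell=\ell_s,\qquad\sigma^2=2\sum_{\ell/2<j\le m_s}|a_{k,j}|^2,
\]
where the coefficients of deleted terms are counted in the sum. Then $\norm g_2\le\sigma$,
$\norm{\widehat g}_\infty\le\sigma\ell^{-1/2}$, and $|S|\le2R^R\ell$. The sum of $\sigma^2$ over
all blocks is at most $M^2$. Set
\[
\theta=R^{-R-1},\qquad\Delta=\{d:|S\cap(S+d)|\ge\theta\ell/R\},\qquad\tau_g=\Pi_\Delta(g^2).
\]
The set $\Delta$ is symmetric, and $|\Delta|=O(1)$ by \eqref{KST} applied to $\Delta$ and $S$.
By \eqref{degree}, the graph on $S$ defined by $n-n'\in\Delta$ has degree at most $K$ once $O(1)$
edges are removed. Schur's test and the bound on $\norm{\widehat g}_\infty$ give
\begin{equation}\label{schur}
\Big\|\sum_{d\in\Delta}|\widehat g(\cdot-d)|\Big\|_{\ell^2(S)}\le(K+o(1))\sigma.
\end{equation}
Hence $\norm{\tau_g}_A\le C\sigma^2$, and $\tau=\sum_g\tau_g$ satisfies $\norm\tau_A\le C$.
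Multiplying $f$ by $\lambda$ multiplies $\tau$ by $\lambda^2$ and preserves all our bounds.
We may therefore take $\lambda=1$.

\smallskip\noindent\emph{Step 3: Telescoping.}
Order the blocks lexicographically by $(k,s)$. For a block $g=g_{k,s}$ put $N=N_k$ and
\[
H=H_{k,s}=e_{d_0}\exp\sum_{g'\text{ before }g}(ig'+\tau_{g'}/2),\qquad H^+=He^{ig+\tau_g/2}.
\]
Then $|H|\le C$ and $\norm{H^+-H}_2\le C\sigma$. The integral in \eqref{goal} is the sum of
$\int(H^+-H)$ over the blocks. Step 4 will show that
\begin{equation}\label{block}
\Big|\int(H^+-H)-i\int gH\Big|\le(CR^{-1/2}+o(1))\sigma^2+CN^{-\gamma/4}.
\end{equation}
Since $\sum_k(\log N_k)^2N_k^{-\gamma/4}=o(1)$, these errors have an acceptable sum. In this step
we bound the sum of the terms $\int gH$.

We have $H_{k,0}=e_{d_0}e^w$, where $\deg w\le2N^{\gamma/4}$ and
$\norm{(e^w)'}_2\le CN^{\gamma/4}$. So $\norm{H_{k,0}-\Pi_IH_{k,0}}_2\le CN^{-3\gamma/4}$ for an
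interval $I$ of at most $N^\gamma$ integers centered at $d_0$. Apply Cauchy--Schwarz to the Fourier
coefficients of $(\Pi_IH_{k,0})e^v$, and then (H2) with $B+1$ in place of $B$. We find that if $v$
has at most $t$ terms, $\deg v\le2N^B$, and $\norm v_2+\norm{e^v}_\infty=O(1)$, then
\begin{equation}\label{sparse}
\norm{\Pi_{\Sigma^{(k)}\setminus Z}(H_{k,0}e^v)}_2\le N^{-\gamma/4}
\quad\text{for some }Z\text{ with }|Z|\le Ct.
\end{equation}
Here $\Sigma^{(k)}=\{n\in\Sigma:N\le|n|\le N^B\}$. For $s\ge1$, the function $H_{k,s}$ has this form
with $t\le Cm_{s-1}$, since each set $\Delta$ has $O(1)$ elements and the $\ell_s$ are large and
grow geometrically.

Fix $k$ and omit it from the notation for blocks. Then
\[
\sum_s\int g_sH_s=\int f_kH_0+\sum_{s'<s}\int g_s(H_{s'+1}-H_{s'}).
\]
By \eqref{sparse}, a term of the last sum has modulus at most
\[
C\sigma_{s'}\,m_{s'}^{1/2}\norm{\widehat{g_s}}_\infty+CN^{-\gamma/4}
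\le CR^{-(s-s')/2}\sigma_{s'}\sigma_s+CN^{-\gamma/4}.
\]
Summation over $s'$, $s$, and $k$ gives $CR^{-1/2}+o(1)$. Next, $|\int f_kH_0|\le CN^{-3\gamma/4}$
unless $N_k/2\le|d_0|\le2N_k^B$. This happens for at most one $k$. For that $k$, \eqref{sparse} with
$v=0$ bounds the integral by $C\norm{\widehat f}_\infty+CN^{-\gamma/4}=o(1)$. Thus \eqref{goal}
follows from \eqref{block}.

\smallskip\noindent\emph{Step 4: Proof of \eqref{block}.}
If $s=0$, then $\norm g_\infty=o(1)$ and $e^{ig+g^2/2}=1+ig+O(|g|^3)$, which suffices.
Let $s\ge1$. For $0\le u\le1$ put
\[
\Omega=He^{iug+u^2\tau_g/2},\qquad\Omega_\Delta=\Pi_\Delta\Omega,\qquad
Y=\Pi_S(\Omega-H-iu\Omega_\Delta g).
\]
By \eqref{schur}, $\norm Y_2\le C\sigma$. Since $\int\Omega_\Delta g^2=\int\Omega\tau_g$,
\[
\frac d{du}\int\Omega=i\int gH+i\int gY.
\]
In view of $\norm{\widehat g}_\infty\le\sigma\ell^{-1/2}$, it is enough to find, for each $u$, a set
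$Z$ with
\begin{equation}\label{Y}
|Z|\le C\ell/R,\qquad\norm{\Pi_{S\setminus Z}Y}_2\le C\sigma R^{-1/2}+CN^{-\gamma/4}.
\end{equation}

Write $ug=\sum_j\psi_j$, where $\psi_j=u\phi_{k,j}$. Let the random set $T$ contain each index of the
block independently with probability $\theta$, so that $\E|T|\le\ell/R$. The variables
$\xi_j=\theta^{-1}\mathbf1_T(j)-1$ have mean $0$ and variance at most $\theta^{-1}$. Put
\[
\Theta=\prod_j(1+i\xi_j\psi_j)=1+i\Theta_1+\Theta_2,\qquad
\Theta_1=\sum_j\xi_j\psi_j=\theta^{-1}\sum_{j\in T}\psi_j-ug.
\]
We need three estimates, all uniform in $u$.

First, $\Omega\Theta$ is close to
\[
\widetilde H=H\exp\Big(\tfrac12u^2\tau_g+\sum_{j\in T}
\big(i\theta^{-1}\psi_j+\tfrac12(\theta^{-2}-\theta^{-1})\psi_j^2\big)\Big).
\]
Indeed, $|\psi_j|\le2\sigma\ell^{-1/2}$, $\sum\psi_j^2\le2\sigma^2$, and
$\xi_j^2=(\theta^{-2}-\theta^{-1})\mathbf1_T(j)-\xi_j$. Expanding the logarithm of $\Theta$ gives
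\[
\Omega\Theta=\widetilde H\exp\Big(-\tfrac12\sum_j\xi_j\psi_j^2+O(\sigma^3\ell^{-1/2})\Big).
\]
Both $\widetilde H$ and the last exponent are $O(1)$ pointwise, and
$\E|\sum\xi_j\psi_j^2|^2=O(\sigma^4/\ell)$. Therefore
\begin{equation}\label{est1}
\E\norm{\Omega\Theta-\widetilde H}_2^2=o(\sigma^2).
\end{equation}

Second, by orthogonality of the $\xi_j$ and the definition of $\Delta$,
\begin{equation}\label{est2}
\E\norm{\Pi_S((\Omega-\Omega_\Delta)\Theta_1)}_2^2
\le\frac2\theta\sum_{d\notin\Delta}|\widehat\Omega(d)|^2\sum_{n:\,d+n\in S}|\widehat g(n)|^2
\le\frac{C\sigma^2}R.
\end{equation}

Third, by orthogonality of the products of distinct $\xi_j$,
\[
\E\norm{\Pi_S(\Omega\Theta_2)}_2^2\le\sum_{l\ge2}\frac{(2/\theta)^l}{l!}\sum_d|\widehat\Omega(d)|^2
\sum_{\substack{n_1,\dots,n_l\in S\\ d+n_1+\dots+n_l\in S}}\ \prod_{i=1}^l|\widehat g(n_i)|^2.
\]
For fixed $d,n_3,\dots,n_l$, inequality \eqref{KST} leaves only $o(\ell^2)$ pairs $(n_1,n_2)$. So the
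innermost sum is $o(1)\sigma^{2l}$, uniformly in $d$ and $l$, and
\begin{equation}\label{est3}
\E\norm{\Pi_S(\Omega\Theta_2)}_2^2=o(\sigma^2).
\end{equation}

By \eqref{est1}--\eqref{est3} and Markov's inequality, some $T$ with $|T|\le C\ell/R$ satisfies
\[
\Big\|Y-\Pi_S\Big(\widetilde H-H-i\theta^{-1}\Omega_\Delta\sum_{j\in T}\psi_j\Big)\Big\|_2
\le C\sigma R^{-1/2}.
\]
Estimate \eqref{sparse} applies to both $H$ and $\widetilde H$, with $t\le C\ell/R$. By
\eqref{degree}, the spectrum of $\Omega_\Delta\sum_{j\in T}\psi_j$ meets $S$ in at most
$2K|T|+O(1)$ points. The union of these points and the two exceptional sets satisfies \eqref{Y}.
\end{proof}

It remains to verify the hypotheses for random sets.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
We may assume that $\beta\le1$. Fix $m$, and let $\Sigma=\Sigma_m$.

We begin with (H1). Let $X\subset\Q^l$ be a subspace with $\dim X<\beta l$. We claim that, almost
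surely, $n_1$ is bounded over all points of $X\cap\Lambda^l$ with $n_1<\dots<n_l$. Let $\delta_j$ be
the dimension of the projection of $X$ onto the first $j$ coordinates. Let $J$ be the least index
for which $\kappa=\beta J-\delta_J$ is positive. Consider increasing $J$-tuples of elements of
$\Lambda$ in the $J$th projection, with $2^{k_j}\le n_j<2^{k_j+1}$. When $\delta_j=\delta_{j-1}$, the
entry $n_j$ is determined by its predecessors. The expected number of such tuples is thus at most
$C2^y$, where, with $k_0=\delta_0=0$,
\begin{align*}
y&=\sum_{j\le J}k_j(\delta_j-\delta_{j-1}-\beta)\\
&=\sum_{j\le J}(k_j-k_{j-1})\big(-\kappa+\beta(j-1)-\delta_{j-1}\big)\le-\kappa k_J.
\end{align*}
This is summable over $k_1\le\dots\le k_J$, which proves the claim. Almost surely it holds for all
the countably many subspaces $X$ at once, and hence for all orderings of the coordinates.

Let $K>2/\beta$, and suppose that (H1) fails for the set $\Lambda$, with this $K$ and some
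$c_1,\dots,c_K$. Given $N$, take $d_i$ for which there are very many solutions $x$. Choose solutions
$x_1,\dots,x_K$ successively so that the $K^2$ numbers $c_ix_j+d_i\in\Lambda$ are distinct and exceed
$N$. This is possible because the number of values excluded at each stage is bounded in terms of $K$
and $N$. These arrays lie in a fixed subspace of dimension at most $2K<\beta K^2$, contradicting the
claim. So $\Lambda$ satisfies (H1). Then $\Sigma$ satisfies it with $2mK$ in place of $K$, since among
any $2mK$ values in $\Sigma$, some $K$ lie in the same dilate of $\Lambda$.

For (H2), take $\gamma=\beta/7$ and fix $B$. We have $\norm{(e^v)'}_2\le2\pi N^{B+1+\gamma}$. So if
$I$ is not contained in $[-2N^{B+3},2N^{B+3}]$, then \eqref{H2} holds with $Z=\emptyset$. Next, round
the coefficients of $v$ to $N^{-B-2}(\Z+i\Z)$. This changes $v$ uniformly by at most $3N^{-2}$, and
changes the square root of the left side of \eqref{H2} by $O(N^{3\gamma/2-2})$. For each $N$ and $t$
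we are left with a deterministic family of at most $N^{C_0t}$ pairs $(v,I)$, where $C_0=C_0(B)$ and
$\norm{e^v}_\infty\le2N^\gamma$. It suffices to prove \eqref{H2} for these, with right side
$O(N^{-2\gamma})$.

For such a pair put
\[
w(n)=\sum_{\substack{1\le|k|\le m\\ |kn|\ge N}}\ \sum_{d\in I}\big|\widehat{e^v}(kn-d)\big|^2,\qquad
\Xi=\sum_{n\in\Lambda}\min\big(1,tN^{2\gamma}w(n)\big).
\]
The weight $w$ is supported on $n\ge N/m$, and $\sum_{n\ge1}w(n)\le8mN^{3\gamma}$ by Parseval's
identity. Hence $\E\Xi\le CtN^{5\gamma-\beta}=CtN^{-2\gamma}$. Let $A=(C_0+2)/\gamma$. Chernoff's
inequality gives, for large $N$,
\[
\mathbb P(\Xi\ge At)\le\big(e\,\E\Xi/(At)\big)^{At}\le N^{-(C_0+2)t}.
\]
This is summable over the family, over $t\ge1$, and over $N$. So almost surely $\Xi<At$ for all large
$N$, all $t$, and all pairs in the family. Fewer than $At$ elements of $\Lambda$ then satisfy
$tN^{2\gamma}w(n)\ge1$, and the sum of $w$ over the rest of $\Lambda$ is at most $AN^{-2\gamma}$. Let
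$Z$ consist of the multiples $kn$, $1\le|k|\le m$, of those exceptional elements.
\end{proof}

\medskip\noindent{\bf Remark.}\
In the real case the modulus need only be observed on a small set. Let $\Lambda$ be a pseudorandom
$\Lambda(p)$ set, $p>2$, and let $\eta>0$. There is $c>0$ such that
$|\{|f|<c\norm f_2\}|\le\eta/3$ for all $f$ with spectrum in $\pm\Lambda$, since otherwise a limit
would contradict Lemma~\ref{lem:zero}. For real $f,g$ we have $||f|-|g||=\min(|f-g|,|f+g|)$. Hence,
for real $f,g$ with spectrum in $\pm\Lambda$,
\[
\min_\pm\norm{f\pm g}_{L^p(\T)}\le C\,\norm{\,|f|-|g|\,}_{L^r(A)}
\]
for every $r>0$ and every $A\subset\T$ with $|A|\ge\eta$. The constant depends only on
$\Lambda$, $p$, $r$, and $\eta$.

\medskip\noindent{\bf Remark.}\
The congruence condition in case (b) cannot simply be omitted: for $P=e_1-e_2$ one has
$|P(nx)+P(2nx)|=|P(3nx)|$. We do not know whether pseudorandomness can be omitted in case (a).
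The proof of Theorem~\ref{thm:main} is by compactness, and gives no explicit stability constant.

\end{document}
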